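\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Weighted least squares and the first-order errors of divergence
maximization in linear-nonlinear-Poisson models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relevant stimulus dimension of a linear-nonlinear neuron can be
estimated by maximizing a R\'enyi divergence. Sharpee computed the
resulting error to first order in the sampling noise and found that it is
least for order 1, that is, for information maximization. We give a short,
self-contained proof of the error formula and of this comparison. Near the
true dimension, maximizing a divergence is a weighted linear least-squares
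problem, and information is the case of constant weight. The comparison
then follows from the theorem of Pythagoras. We assume Poisson spiking, a
stimulus density, a positive continuously differentiable gain function
that varies over the stimuli, and tail conditions that are automatic for
bounded stimuli. Under these assumptions the proof covers every
$f$-divergence with $f''$ continuous and positive, and it shows that each
positive R\'enyi order other than 1 is strictly worse than information.
\end{abstract}

\section{Introduction}

In the linear-nonlinear model, a neuron responds to a stimulus
$\s\in\mathbb R^D$, $D\ge2$, only through its projection on an unknown unit
vector $\hat e$. If $P$ is the density of all stimuli and $Q$ that of the
spike-triggered stimuli, then
\begin{equation}
Q(\s)=g(x)P(\s),\qquad x=\s\cdot\hat e,
\end{equation}
where the gain function $g$ is also unknown. For non-Gaussian stimuli,
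$\hat e$ can be estimated as the direction along which the projections of
$Q$ and $P$ differ most, as measured by a divergence~\cite{Paninski,SRB}.

Sharpee~\cite{Sharpee} compared the R\'enyi divergences in the quadratic
approximation to the objective. With $N$ spikes, the mean squared error is
$\Tr[BH^{-2}]/N$, where $-H$ is the Hessian and $B/N$ is the covariance of
the gradient, and this error is smallest at order 1. Her argument,
following~\cite{SRB}, differentiates the objective twice, evaluates the
noise in the gradient, takes square roots of conditional covariance
matrices, and invokes a matrix Cauchy--Schwarz inequality. Kouh and
Sharpee~\cite{Kouh} identified the smallest error with the Cram\'er--Rao
bound, and Williamson, Sahani and Pillow~\cite{WSP} showed that information
maximization is Poisson maximum likelihood. The likelihood view explains
why order 1 wins. As a proof, however, it rests on efficiency theory with
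an unknown function as a nuisance parameter, and it does not supply the
errors for other orders.

Here we expand the divergence that is \emph{lost} in the projection. This
loss is the gap in Jensen's inequality for the firing rate on each slice
$\s\cdot\vv=\mathrm{const}$. When $\vv$ is close to $\hat e$, the rate is
nearly constant on a slice, so the gap is a weighted variance. A variance
is determined to second order by first-order terms. One derivative of $g$
therefore gives the Hessian and the noisy gradient together, and no
probability density is ever differentiated.

Several ingredients are borrowed, although we prove them as needed. The
reading of a Jensen gap as a Bregman regression loss is taken from
Banerjee, Guo and Wang~\cite{BGW}; see~\cite{DPI} for its use with the data
processing inequality. The link between weighted least squares and
efficient single-index regression is familiar in
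statistics~\cite{Ichimura,DH,CHZ}. Our last step is the classical
Gauss--Markov argument~\cite{Aitken}, used in the same form for another
single-index estimator in~\cite[Prop.~3]{Xu}. Our contribution is the short
route through the single expansion~(\ref{ls}).

\section{Divergence as a Regression Loss}

We write $\langle\cdot\rangle$ and $\langle\cdot\rangle_Q$ for averages over
$P$ and $Q$. Conditional averages given $x$ are the same for both. Let $f$
be a function on $(0,\infty)$ with $f''$ continuous and positive. Let
$r(\s)>0$ be the ratio of the spike-triggered density to the stimulus
density, with $r$ and $f(r)$ integrable. Without noise, $r=g(x)$. After
projection on $\vv$ the ratio becomes $r_\vv=\langle r|\s\cdot\vv\rangle$,
and the objective is
\begin{equation}
F[\vv]=\langle f(r_\vv)\rangle .
\end{equation}
The R\'enyi objective of order $\alpha>0$ has $f(r)=r^\alpha/(\alpha-1)$,
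or $f(r)=r\ln r$ for information ($\alpha=1$). In both cases
$f''(r)=\alpha r^{\alpha-2}$.

Define the Bregman divergence $\Delta(r,h)=f(r)-f(h)-f'(h)(r-h)\ge0$.
Subtracting an affine function from $f$ does not change a Jensen gap. Hence,
for any positive function $h$ of $\s\cdot\vv$,
\begin{equation}\label{gap}
0\le\langle f(r)|\s\cdot\vv\rangle-f(r_\vv)
=\langle\Delta(r,h)|\s\cdot\vv\rangle-\Delta(r_\vv,h).
\end{equation}
The last term vanishes when $h=r_\vv$, so the loss is
\begin{equation}\label{min}
L[\vv]\equiv\langle f(r)\rangle-F[\vv]=\min_h\,\langle\Delta(r,h)\rangle .
\end{equation}
For $\alpha=2$ we have $\Delta=(r-h)^2$, which recovers the equivalence with
least-squares fitting noted in~\cite{Sharpee}.

Since the length of $\vv$ is irrelevant, we put $\vv=\hat e+\uu$ with
$\uu\perp\hat e$. We will need one routine continuity property.

\begin{lemma}
If $\phi_j\to\phi$ in $L^1(P)$ and $\vv_j\to\hat e$, then
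$\langle\phi_j|\s\cdot\vv_j\rangle\to\langle\phi|x\rangle$ in $L^1(P)$.
\end{lemma}

\begin{proof}
Conditional averaging is a contraction of $L^1(P)$, so we may take
$\phi_j=\phi$. If $\phi$ is a function of $x$, we may for the same reason
take it bounded and continuous, and the claim follows from
$\phi(\s\cdot\vv)\to\phi(x)$. By linearity, it remains to treat
$\langle\phi|x\rangle=0$. Write $\s=(x,\y)$ and $k=\phi P$, so that
$\int d\y\,k(x,\y)=0$. The norm of $\langle\phi|\s\cdot\vv\rangle$ is
\[
\int dx\,\Big|\int d\y\,k(x-\uu\cdot\y,\y)\Big|
\le\int dx\,d\y\,\big|k(x-\uu\cdot\y,\y)-k(x,\y)\big| .
\]
This tends to zero for continuous $k$ of compact support, and hence for all
integrable $k$, because a shear preserves volume.
\end{proof}

\section{Assumptions and a Model Cell}
\label{sec:assume}

We assume that $\langle|\s|^2\rangle<\infty$, that $g$ is positive and
continuously differentiable on $\mathbb R$, and that $g'(x)\ne0$ with
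positive probability. Define a vector orthogonal to $\hat e$ and a scalar
weight,
\begin{equation}
\av(\s)=\frac{g'(x)}{g(x)}\big(\s-\langle\s|x\rangle\big),\qquad
w(x)=g(x)f''(g(x)),
\end{equation}
and three matrices on the subspace orthogonal to $\hat e$,
\begin{equation}\label{AHB}
A=\langle\av\av^T\rangle_Q,\qquad H=\langle w\,\av\av^T\rangle_Q,\qquad
B=\langle w^2\av\av^T\rangle_Q .
\end{equation}
They are positive definite, because the conditional law of $\s$ given $x$
has a density on its hyperplane. For the R\'enyi objectives,
$w=\alpha g^{\alpha-1}$, and $-H$ and $B$ are the matrices in Eqs.~(12)
and~(13) of~\cite{Sharpee}.

Two tail conditions let us take limits under averages. First, the
matrices~(\ref{AHB}) are finite. Second, there are $\epsilon_0>0$ and
$M\in L^1(P)$ such that $r=(1+t)g(x)$ and $h=g(x+\uu\cdot\s)$ satisfy
\begin{equation}\label{tail}
|f(r)|\le M,\quad |r-h|\le\epsilon M,\quad \Delta(r,h)\le\epsilon^2M
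\qquad\text{whenever } |t|,|\uu|\le\epsilon\le\epsilon_0 .
\end{equation}
For bounded stimuli, such as image patches, both conditions hold for every
$f$ and $g$ as above, with $M$ constant.

Unbounded stimuli are allowed as well. As an illustration, take the noisy
threshold cell of~\cite{Sharpee}, whose gain is proportional to a Gaussian
distribution function, and suppose $\langle e^{\beta|\s|^2}\rangle<\infty$
for some $\beta>0$. With $c$ denoting various constants, $g\le c$ and
$|(\ln g)'|\le c(1+|x|)$, so
$\lambda=|\ln(h/r)|\le c\epsilon(1+|\s|)^2$. Then
$|r-h|\le c\lambda e^{\lambda}$, and for the R\'enyi objectives
$\Delta(r,h)=r^\alpha\Delta(1,h/r)\le c\lambda^2e^{c\lambda}$. This
gives~(\ref{tail}) for small $\epsilon_0$. The matrices $A$ and $H$ are
finite for all $\alpha>0$, and $B$ is finite at least for $\alpha\ge1/2$.

\section{Comparison of Errors with Finite Data}

As in~\cite{Sharpee}, the asymptotic error is defined by linearization. We
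find the linear response of the maximizer to changes in $P$ and $Q$,
evaluate that response on the data, and take its mean square.

To find the response, replace $P$ by a density $\hat P=(1+m)P$ and $Q$ by
$\hat Q=(1+n)g\hat P$, which need not be normalized. Here $m(\s)$ is
bounded, and $n(\s)$ ranges over any fixed finite-dimensional space of
bounded functions. We write $\|\cdot\|$ for the supremum norm. Let $\hat F$
and $\hat L$ be the resulting objective and loss. Let $\delta\vv$ be any
$\uu$ that maximizes $\hat F[\hat e+\uu]$ on a sufficiently small fixed ball
about zero, exactly or to within $o(\|n\|^2)$.

The data consist of stimuli $\s_1,\dots,\s_T$, each with density $P$, and
spike counts $k_1,\dots,k_T$. Given the stimuli, the counts are independent
Poisson variables with means $\mu g(x_t)$. This is the short-bin form of
independent spiking that underlies Eq.~(13) of~\cite{Sharpee}. The expected
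number of spikes is $N=\mu T$, and the empirical distributions are
\begin{equation}\label{data}
\hat P=\frac1T\sum_t\delta_{\s_t},\qquad
\hat Q=\frac1N\sum_tk_t\,\delta_{\s_t}.
\end{equation}

\begin{theorem}
Under the assumptions of Section~\ref{sec:assume}, let
$G=\int w\av\,(d\hat Q-g\,d\hat P)$.
\begin{enumerate}
\item[(i)] As $\|m\|$ and $\epsilon=\|n\|+|\uu|$ tend to zero,
\begin{equation}\label{quad}
\hat F[\hat e+\uu]-\hat F[\hat e]=G\cdot\uu-\tfrac12\uu^TH\uu+o(\epsilon^2),
\end{equation}
and $\delta\vv=H^{-1}G+o(\|n\|)$.
\item[(ii)] On the data~(\ref{data}), $G$ has mean zero and covariance
$B/N$. The linear response $H^{-1}G$ therefore has mean square
$\Tr[BH^{-2}]/N$.
\item[(iii)] We have $\Tr[BH^{-2}]\ge\Tr[A^{-1}]$. Equality holds for
information, and the inequality is strict for every R\'enyi order
$\alpha>0$ other than $1$.
\end{enumerate}
\end{theorem}

The normalized maximizer has projection
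$1-\frac12|\delta\vv|^2+O(|\delta\vv|^4)$ on $\hat e$, so (i) and (ii) give
Eq.~(14) of~\cite{Sharpee}. Part (iii) is the comparison made there in
Eq.~(16), with strictness added.

\begin{proof}
(i) We show that the loss is, to leading order, a weighted sum of squares:
\begin{equation}\label{ls}
\hat L[\hat e+\uu]=\tfrac12\Big\langle
w\,\big(n-\langle n|x\rangle-\av\cdot\uu\big)^2\Big\rangle_Q+o(\epsilon^2).
\end{equation}
By~(\ref{min}), changing $P$ to $\hat P$ at fixed $r=(1+n)g$ multiplies the
loss by a factor between $1-\|m\|$ and $1+\|m\|$, so we may take $m=0$. By
compactness it suffices to consider sequences along which
$(n,\uu)/\epsilon$ has a limit $(n_0,\uu_0)$.

Choose $h=g(\s\cdot\vv)$ in~(\ref{gap}). By the definition of the derivative
and~(\ref{tail}), and then by the Lemma,
\[
\frac{r-h}{\epsilon}\to\xi\equiv g\,n_0-g'\,\uu_0\cdot\s,\qquad
\frac{r_\vv-h}{\epsilon}
=\Big\langle\frac{r-h}{\epsilon}\,\Big|\,\s\cdot\vv\Big\rangle
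\to\bar\xi\equiv\langle\xi|x\rangle
\]
in $L^1(P)$, and almost surely along a subsequence. Taylor's formula gives
\[
\epsilon^{-2}\Delta(r,h)\to\tfrac12f''(g)\,\xi^2,\qquad
\epsilon^{-2}\Delta(r_\vv,h)\to\tfrac12f''(g)\,\bar\xi^2 .
\]
The first sequence is bounded by $M$. By~(\ref{gap}), the second is bounded
by $\langle M|\s\cdot\vv\rangle$, which converges in $L^1(P)$. Both are
therefore uniformly integrable, and averaging~(\ref{gap}) yields
\[
\epsilon^{-2}\hat L\to\tfrac12\big\langle f''(g)(\xi^2-\bar\xi^2)\big\rangle
=\tfrac12\big\langle f''(g)(\xi-\bar\xi)^2\big\rangle<\infty .
\]
Since $\xi-\bar\xi=g\,(n_0-\langle n_0|x\rangle-\av\cdot\uu_0)$ and
$g^2f''(g)P=wQ$, this proves~(\ref{ls}).

Now expand the square in~(\ref{ls}). Because $\langle\av|x\rangle=0$, the
coefficient of $-\uu$ is $\langle wn\av\rangle_Q=G+O(\|m\|\,\|n\|)$, which
gives~(\ref{quad}). Put $\mathbf d=\delta\vv-H^{-1}G$. Comparing~(\ref{quad})
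at $\delta\vv$ and at $H^{-1}G=O(\|n\|)$ gives
\[
\mathbf d^TH\mathbf d\le\kappa\,(\|n\|^2+|\mathbf d|^2),
\]
where $\kappa\to0$ as $\|m\|,\|n\|,|\delta\vv|\to0$. On a small enough ball
this forces $\delta\vv=O(\|n\|)$. Hence $\kappa\to0$ and
$\mathbf d=o(\|n\|)$.

(ii) On the data,
\begin{equation}\label{G}
G=\frac1N\sum_t\big(k_t-\mu g(x_t)\big)\,w(x_t)\av(\s_t).
\end{equation}
Given the stimuli, the factors $k_t-\mu g(x_t)$ are independent, with mean
zero and variance $\mu g(x_t)$. So $G$ has mean zero and covariance
$N^{-2}T\mu\langle g\,w^2\av\av^T\rangle=B/N$.

(iii) Put $\psi=wH^{-1}\av$ and $\psi_1=A^{-1}\av$. Both
$\langle\psi\av^T\rangle_Q$ and $\langle\psi_1\av^T\rangle_Q$ are the
identity matrix. Thus the components of $\psi-\psi_1$ are orthogonal in
$L^2(Q)$ to those of $\av$, and hence to those of $\psi_1$. By Pythagoras,
\begin{equation}\label{pyth}
\Tr[BH^{-2}]=\langle|\psi|^2\rangle_Q
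=\Tr[A^{-1}]+\langle|\psi-\psi_1|^2\rangle_Q .
\end{equation}
For information, $w=1$ and $\psi=\psi_1$.

Finally, suppose that $\psi=\psi_1$ almost surely for some $\alpha\ne1$.
Then $w\av=HA^{-1}\av$, so wherever $\av\neq0$ the weight
$\alpha g^{\alpha-1}$ is an eigenvalue of $HA^{-1}$. On that event $g(x)$
takes finitely many values while $g'(x)\ne0$. Such points $x$ are isolated,
so together they have probability zero. This makes $\av=0$ almost surely,
although $A$ is positive definite.
\end{proof}

The linearized error is also a limiting variance of maximizers when only
the counting noise of a histogram is retained. Take independent stimuli,
fix $\mu$, and cut stimulus space into finitely many cells $C$ of positive
probability. Set $m=0$, and on each cell let
$n=\sum_{\s_t\in C}(k_t-\mu g(x_t))/(NQ(C))$. Then $\|n\|=O_P(N^{-1/2})$,
and $G$ is given by~(\ref{G}) with $w\av$ replaced by its $Q$-average over
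each cell. By (i) and the central limit theorem, $\sqrt N\,\delta\vv$ is
asymptotically normal. Along refining partitions that generate the Borel
sets, the cell averages converge to $w\av$ in $L^2(Q)$, so the limiting
covariance tends to $H^{-1}BH^{-1}$. Like the formula in~\cite{Sharpee},
this leaves out the discretization effects of any particular way of binning
the projections.

\section{Conclusions}

To leading order, each objective considered here regresses the relative
noise in the firing rate on the same vector $\av(\s)$, and the divergence
enters only through the weight $w=gf''(g)$. For Poisson spikes this noise is
white with respect to the spike-triggered distribution, so a constant
weight is best, and $rf''(r)=1$ is solved by $f(r)=r\ln r$.
Equation~(\ref{pyth}) gives the exact first-order cost of any other choice.

Sharpee~\cite{Sharpee} closed by raising the possibility that a
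non-polynomial divergence might do better. Under the assumptions of
Section~\ref{sec:assume}, no $f$-divergence with continuous positive $f''$
does so at first order, in agreement with the Cram\'er--Rao result
of~\cite{Kouh}. The argument holds at fixed $D$ and does not address the
regime $N\sim D$ that was explored by simulation in~\cite{Sharpee}.

\end{document}
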